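\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\MM}{\mathfrak M}
\newcommand{\ea}{\varepsilon_{\rm app}}
\newcommand{\eb}{\varepsilon_{\rm bias}}
\newcommand{\pl}{\underline p}
\newcommand{\pu}{\overline p}
\newcommand{\proofend}{\hfill$\square$}

\title{Sharp Error Floors and Spectral Minimax Rates for\\ General-Utility Reinforcement Learning with Dual Critics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
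\maketitle

\begin{abstract}
A dual critic lets an actor optimize a concave function of the occupancy measure by learning its pseudo-reward. \citet{NA26} bound the optimality gap after $T$ samples by $\widetilde\cO(T^{-1/2})$ plus a floor of order $\sqrt{\ea}$, where $\ea$ is the mean squared approximation error of the critic. Their constants grow with the dimension of the critic. We determine how far both terms can be improved, for separable utilities and occupancy densities bounded above and below. For entropy, KL imitation, and quadratic matching, the minimax gap with a compatible policy class is $\Theta(T^{-1}+\ea^2)$, with no logarithms and no dependence on the dimension or least Gram eigenvalue of the critic. For less regular utilities, we identify the floor up to constants through a modulus of smoothness. If the second derivative of the integrand is only $\alpha$-H\"older, the worst-case gap is $\widetilde\Theta(T^{-1}+(\ea+\cE_T)^{1+\alpha})$, where $\cE_T$ is an explicit function of the Gram spectrum. With eigenvalues of order $j^{-\beta}$, this means that $\cO(1/\epsilon)$ samples suffice if and only if $\alpha\beta\ge1$. The lower bounds apply to every algorithm, even with a generative model. They are attained by an actor that follows debiased secants of fixed length.
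\end{abstract}

\section{Introduction}

Exploration and imitation objectives are nonlinear functions of the distribution of state-action pairs that a policy visits \citep{hazan,zhang20}. Reinforcement learning with general utilities (RLGU) covers them by maximizing
\[
J(\theta)=F(\lambda_\theta),
\]
where $F$ is concave and $\lambda_\theta$ is the discounted occupancy measure of the policy $\pi_\theta$. The gradient of $J$ is an ordinary policy gradient for the pseudo-reward $r_\theta=\nabla F(\lambda_\theta)$, which is unknown and changes with $\theta$.

\citet{NA26} learn $r_\theta$ by minimizing a dual objective over a neural class. For a fixed critic, they obtain from $\widetilde\cO(T)$ samples a gap of order
\begin{equation}\label{e:source}
\sqrt{\eb}+\sqrt{\ea}+\eta_m+\widetilde\cO(T^{-1/2}).
\end{equation}
Here $\eb$ and $\ea$ are the squared approximation errors of the policy and critic classes, and $\eta_m$ is a linearization error. The constants contain inverse powers of the least eigenvalue of the critic's Gram matrix, which is $\cO(1/D)$ for a critic with $D$ parameters. Enlarging the critic to lower the floor therefore worsens the statistical term. This raises two questions. How much must a misspecified critic cost, and how much must a large one cost?

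We answer both for separable utilities $F(\lambda)=-\int f(p)\,d\nu-\int cp\,d\nu$, where $p=d\lambda/d\nu$. The answers depend on a quantity that does not appear in \eqref{e:source}: the smoothness of $f$ beyond its second derivative. A critic with squared error $\delta^2$ costs $\delta^4$ when $f''$ is Lipschitz, and can cost $\delta^2$ when $f''$ jumps. The proofs rest on two ideas.

\paragraph{Technical novelty: secants of fixed length.}
Removing the first-order effect of critic error from a policy gradient requires an estimate of $\nabla_\theta p_\theta$, which the critic is not assumed to approximate. The critic does approximate $p_{\theta+he_i}-p_\theta$, but taking $h\to0$ would amplify its error. We show that $h$ can stay constant. Under transferred compatibility, the resulting secant differs from the gradient by a \emph{relative} error of order $h$, so it is still an ascent direction (Lemma~\ref{l:actor}). Critics trained at $d+1$ nearby policies then correct one another (Lemma~\ref{l:secant}).

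\paragraph{Technical novelty: hard instances with exact compatibility.}
We construct a one-parameter problem whose policy class has no approximation error. The side of the uniform policy on which its optimum lies is determined by a nonlinear integral of an unknown transition density. We hide oscillations in this density either outside the critic class or inside it, at the finest scale that its spectrum permits. The first choice yields the floor and the second the statistical rate.

\paragraph{Contributions:}
\begin{itemize}
\item For entropy, KL imitation, and quadratic matching, we show that the minimax gap is $\Theta(T^{-1}+\ea^2)$, uniformly in $D$. The optimal floor is the fourth power of the one in \eqref{e:source}, and Gram non-degeneracy is not needed (Theorems~\ref{t:upper} and~\ref{t:floor}).
\item We determine the floor for each individual utility. It is $\Theta(\ea^2+\omega(\sqrt{\ea})^2)$, where $\omega$ is the second modulus of smoothness of $f'$ (Corollary~\ref{c:main}). An actor that simply uses the exact dual minimizer as its reward can miss this floor (Proposition~\ref{p:plugin}).
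\item For rough utilities, we find the minimax gap as a function of the Gram spectrum, up to logarithms (Theorem~\ref{t:spectral}). Every sample exponent between $1$ and $2$ occurs. Table~\ref{tab} summarizes the results.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Global guarantees for RLGU with function approximation. The rows use different assumptions; ours are in Section~\ref{s:main}. In the last row, the Gram eigenvalues are of order $j^{-\beta}$ and the bounds are for the worst such utility.}
\label{tab}
\smallskip
\begin{tabular}{llcc}
\toprule
Reference & Representation & Sample complexity & Critic floor\\
\midrule
\citet{barakat25} & Parametric occupancy & $\widetilde\cO(\epsilon^{-4})$ & --\\
\citet{lin26} & Linear MDP & $\widetilde\cO(\epsilon^{-2})$ & --\\
\citet{NA26} & Dual critic, fixed $D$ & $\widetilde\cO(\epsilon^{-2})$ & $\cO(\ea^{1/2})$\\
\midrule
This work, $f''$ Lipschitz & Dual critic, any $D$ & $\Theta(\epsilon^{-1})$ & $\Theta(\ea^{2})$\\
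This work, $f''$ $\alpha$-H\"older & Dual critic, any $D$ & $\widetilde\Theta\big(\epsilon^{-\max\{1,\frac{\beta+1}{\beta(1+\alpha)}\}}\big)$ & $\Theta(\ea^{1+\alpha})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

\paragraph{General-utility reinforcement learning:}
The dual form of the policy gradient is due to \citet{zhang20}. \citet{barakat23,barakat25} fit occupancy models, and \citet{lin26} handle exploration in linear and bilinear MDPs. The closest work is \citet{NA26}, from which we take the critic class and the form of the assumptions. Transferred compatibility originates in \citet{agarwal}. We know of no earlier minimax bound in terms of a dual critic's spectrum or approximation error.

\paragraph{Fast rates from curvature:}
That hidden strong concavity gives fast convergence is known. \citet{zhang20} use it with exact gradients, and \citet{fatkhullin} obtain $\widetilde\cO(1/\epsilon)$ with unbiased stochastic gradients. Such gradients are unavailable here, and their bias is what we study. In tabular MDPs, \citet{tiapkin} obtain $\widetilde\cO(1/\epsilon)$ for trajectory entropy and $\widetilde\cO(\epsilon^{-2})$ for visitation entropy. Finite differences \citep{kiefer} and geometrically growing batches \citep{friedlander} are classical.

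\paragraph{Debiasing:}
Our correction is a one-step estimator for an integral functional \citep{bickel,birge}. \citet{foster} show that orthogonality and strong convexity make a nuisance error enter the excess risk at fourth order. \citet{kaji} assume an orthogonality condition to get parametric rates in adversarial estimation. The policy gradient is not orthogonal to the critic. What we add is an orthogonal ascent direction that needs no second approximation assumption. Our critic bound adapts standard arguments for principal-component and Nystr\"om regression \citep{rudi,dicker}.

\paragraph{Lower bounds for functionals:}
\citet{balakrishnan} prove that one-step estimators of several quadratic functionals are optimal when only a pilot estimate is available. Our $\ea^2$ bound is a control analogue of their result. We use paired perturbations as in \citet{paninski}, and the moment-matching method of \citet{lepski,cai,han}.

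\section{Problem Setup}

Consider an MDP with state-action space $\mathcal X=\mathcal S\times\mathcal A$, initial law $\rho$, and discount $\gamma\in(0,1)$. The policies $\pi_\theta$, $\theta\in\R^d$, have differentiable densities with a common support. The occupancy measure is $\lambda_\theta=(1-\gamma)\sum_{l\ge0}\gamma^l\,\mathbb P_\theta((s_l,a_l)\in\cdot)$. We assume that $J$ has a maximizer $\theta^*$, and call $\cG(\theta)=J(\theta^*)-J(\theta)$ the gap.

Fix a reference measure $\nu$ on $\mathcal X$ with finite mass $\nu_0$. Put $\bar\nu=\nu/\nu_0$ and $p_\theta=d\lambda_\theta/d\nu$. We write $\lambda(v)=\int v\,d\lambda$, use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L_2(\nu)$, and use $|\cdot|$ for the Euclidean norm.

\subsection{Pseudo-reward and Dual Representation}

For a convex function $f$ with conjugate $f^*$ and a bounded cost $c$, let
\[
F(\lambda_\theta)=-\int f(p_\theta)\,d\nu-\int cp_\theta\,d\nu,\qquad r_\theta=-f'(p_\theta)-c .
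\]
By the Fenchel--Young inequality, $r_\theta$ minimizes the dual objective $\lambda_\theta(r)+\nu(f^*(-r-c))$. Write $\Delta_x^2\varphi(u)=\varphi(u+x)-2\varphi(u)+\varphi(u-x)$. The second modulus of smoothness of $f'$ is
\[
\omega(\delta)=\sup_{u\in\R,\ 0\le x\le\delta}|\Delta_x^2f'(u)|.
\]
It satisfies $\omega(k\delta)\le k^2\omega(\delta)$ for integers $k\ge1$. If $f''$ is $\alpha$-H\"older, then $\omega(\delta)=\cO(\delta^{1+\alpha})$. By $\alpha=0$ we mean only that $f'$ is Lipschitz.

\subsection{Natural Policy Gradient}

Let $u_\theta=\nabla_\theta\log\pi_\theta$ be the score, and let $A_\theta$ be the advantage function of $\pi_\theta$ for the reward $r_\theta$. The gradient, Fisher matrix, and natural gradient are
\[
\nabla J(\theta)=\lambda_\theta(u_\theta A_\theta),\qquad \mathcal I(\theta)=\lambda_\theta(u_\theta u_\theta^\top),\qquad w_\theta=\mathcal I(\theta)^{-1}\nabla J(\theta).
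\]
Since $\lambda_\theta(A_\theta)=0$, the performance difference identity \citep{kakade} reads
\begin{equation}\label{e:pdl}
\langle r_\theta,p_{\theta'}-p_\theta\rangle=\lambda_{\theta'}(A_\theta)=\langle A_\theta,p_{\theta'}-p_\theta\rangle .
\end{equation}

\subsection{Critic Class and Sampling Model}

The critics are $r^\zeta=r^0+g^\top\zeta$ with $|\zeta|\le R$, where $g:\mathcal X\to\R^D$ and $|g|\le1$. When $r^0$ is a network at initialization and $g$ is its rescaled tangent feature map, this is the class through which \citet{NA26} define $\ea$. We train in this class directly, so no term $\eta_m$ arises.

Let $\kappa_1\ge\dots\ge\kappa_D\ge0$ be the eigenvalues of $G=\bar\nu(gg^\top)$, and put $\kappa_j=0$ for $j>D$. Since $\sum_j\kappa_j\le1$, we have
\begin{equation}\label{e:En}
\cE_n:=\min_{0\le j\le D}\Big\{\frac jn+\kappa_{j+1}\Big\}\le\min\Big\{\frac Dn,\frac2{\sqrt n}\Big\}.
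\end{equation}

The learner knows $f$, $c$, $\nu_0$, the policy and critic classes, the eigenvalues, and the parameters in Section~\ref{s:main}. A \emph{sample} is a reset, a transition, or a draw from $\bar\nu$. An algorithm has \emph{budget} $T$ if it uses at most $T$ samples in expectation. Stopping a trajectory at an independent geometric time gives an exact draw from $\lambda_\theta$ at expected cost $1/(1-\gamma)$. We write $\widehat\lambda$ for an empirical measure of such draws, and $\widehat\nu$ for $\nu_0$ times an empirical measure of reference draws.

\section{Algorithm}\label{s:alg}

In place of the gradient, the actor estimates the secant vector
\[
H_i(\theta)=h^{-1}\langle r_\theta,\,p_{\theta+he_i}-p_\theta\rangle,\qquad i=1,\dots,d .
\]
The constants $h,\eta,c_1,c_2>0$ and $q\in(0,1)$ below are fixed in the proofs. They do not depend on $T$, $D$, the spectrum, or the approximation errors. Set
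\begin{equation}\label{e:scales}
\delta_T^2=\ea+\cE_T+\frac{\log(2T)}T,\qquad \chi=T^{-1/2}+\delta_T^2+\omega(\delta_T).
\end{equation}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Secant Actor-Critic}
\begin{enumerate}
\item If $\eb+\chi>c_2$, return $\theta_0$. Otherwise let $K$ be the least integer with $q^{2K}\le\chi$.
\item For $k=0,\dots,K-1$, with batch size $n_k=\lfloor c_1Tq^{K-k}\rfloor$:
\begin{enumerate}
\item train critics at $\theta_k,\theta_k+he_1,\dots,\theta_k+he_d$ by \eqref{e:critic};
\item compute $\widehat H$ by \eqref{e:secant} and set $\theta_{k+1}=\theta_k+\eta\widehat H$.
\end{enumerate}
\item Return $\theta_K$.
\end{enumerate}
\hrule

\subsection{Critic Estimator}

Given a policy and a batch size $n$, let $j$ attain the minimum in \eqref{e:En}. Form the empirical Gram matrix of $n$ reference draws, and let $V$ be the span of its top $j$ eigenvectors. Using $n$ fresh draws for each of $\widehat\lambda$ and $\widehat\nu$, solve the convex program
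\begin{equation}\label{e:critic}
\widehat\zeta\in\operatorname*{arg\,min}_{\zeta\in V,\ |\zeta|\le R}\widehat{\mathcal L}(\zeta),\qquad
\widehat{\mathcal L}(\zeta)=\widehat\lambda(r^\zeta)+\widehat\nu\big(f^*(-r^\zeta-c)\big).
\end{equation}
Each critic implies a density $P^\zeta=(f')^{-1}(-r^\zeta-c)$. The output $\widehat p$ is $P^{\widehat\zeta}$ clipped to the range $[\pl,\pu]$ of Assumption~\ref{a:density}.

\subsection{Secant Estimator}

Let $\widehat p_0,\widehat p_i$ be the outputs at $\theta$ and $\theta+he_i$. Define
\[
\widehat r=-f'(\widehat p_0)-c,\qquad \ell(u)=\delta_T^{-2}\Delta_{\delta_T}^2f(u),\qquad \phi_i=\ell(\widehat p_0)(\widehat p_i-\widehat p_0).
\]
Draw fresh empirical measures $\widehat\lambda_0,\widehat\lambda_i,\widehat\nu$ of size $n$ from $\lambda_\theta,\lambda_{\theta+he_i},\nu$, and set
\begin{equation}\label{e:secant}
h\widehat H_i=\widehat\lambda_i(\widehat r)-\widehat\lambda_0(\widehat r)-\big[\widehat\lambda_0(\phi_i)-\widehat\nu(\phi_i\widehat p_0)\big].
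\end{equation}
The function $\ell$ is a smoothed version of $f''$. The bracket estimates the first-order error made by using $\widehat r$ in place of $r_\theta$.

\section{Assumptions and Main Results}\label{s:main}

Fix $\varrho>0$. Let $\cN_0=\{\theta:J(\theta)\ge J(\theta_0)-\varrho\}$, and let $\cN$ be the union of the closed balls of radius $\varrho$ centered in $\cN_0$. The following are required for all $\theta,\theta'\in\cN$.

\begin{assump}[Dual Stability]\label{a:dual}
The function $f:\R\to\R$ is differentiable, and $\mu(v-u)\le f'(v)-f'(u)\le L(v-u)$ for all $u<v$, where $\mu>0$.
\end{assump}

\begin{assump}[Bounded Ranges]\label{a:density}
$0<\pl\le p_\theta\le\pu$, and $|f'(\pl)|,|c|,|r^0|\le C_0$.
\end{assump}

\begin{assump}[Score and Fisher Matrix]\label{a:score}
$|u_\theta|\le G_1$, $|u_\theta-u_{\theta'}|\le G_2|\theta-\theta'|$, and $\mathcal I(\theta)\succeq\mu_FI_d$ with $\mu_F>0$.
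\end{assump}

\begin{assump}[Transferred Compatibility]\label{a:compat}
$\lambda_{\theta^*}\big((A_\theta-u_\theta^\top w_\theta)^2\big)\le\eb$.
\end{assump}

\begin{assump}[Critic Approximation Error]\label{a:app}
$\min_{|\zeta|\le R}\lambda_\theta\big((r^\zeta-r_\theta)^2\big)\le\ea$.
\end{assump}

\paragraph{Discussion of assumptions.}
Assumptions~\ref{a:score} and~\ref{a:compat} are those of \citet{NA26}, with $\cN$ as the set of policies on which they are imposed. Assumption~\ref{a:app} is weaker than their condition, which concerns the dual minimizer rather than the best critic. We drop their Gram condition. In exchange, we treat only separable utilities and require two-sided density bounds. All four of their examples are separable, and their entropy and KL examples already require these bounds.

Assumption~\ref{a:dual} makes the dual objective $1/L$-strongly convex and $1/\mu$-smooth. For an integrand such as $u\log u$, we continue $f$ outside $[\pl,\pu]$ by its second-order Taylor polynomials at the endpoints. This leaves $J$ unchanged on $\cN$. The results also hold for the original utility, since outside this range the proofs use only its concavity. With this convention, $f''$ is Lipschitz for entropy, smoothed entropy, KL imitation, and quadratic matching.

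Throughout, $C$ and the constants hidden in $\lesssim$ and $\asymp$ depend only on $d,\gamma,\varrho,\mu,L,\pl,\pu,C_0,G_1,G_2,\mu_F,R$. In the lower bounds and the corollary they may also depend on $f$. They never depend on $T$, $D$, the spectrum, $\ea$, or $\eb$.

\begin{theorem}[Upper bound]\label{t:upper}
Under Assumptions~\ref{a:dual}--\ref{a:app}, Algorithm~1 has budget $T$, and with probability at least $3/4$ its output satisfies
\[
\cG(\widehat\theta)\le C\Big(\eb+\frac1T+\ea^2+\omega(\delta_T)^2\Big).
\]
\end{theorem}

For the lower bounds, fix $f$, a range $\pl<\pu$, a level $\ea\in[0,1]$, and a spectrum with $\sum_j\kappa_j\le1$. Take $\varrho$ sufficiently small in terms of $f,\pl,\pu$, and take
\begin{equation}\label{e:standard}
\begin{gathered}
\eb=0,\quad d=1,\quad\gamma=\tfrac12,\quad G_1=2,\quad G_2=1,\quad\mu_F=\tfrac14,\\
C_0\ge|f'(\pl)|+2L\pu,\qquad R^2\kappa_4\ge4L^2\pu^2 .
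\end{gathered}
\end{equation}
The last condition asks that the critic class have four directions of constant size. The \emph{minimax gap} $\MM_T$ is the infimum of all $\epsilon$ for which some algorithm with budget $T$ achieves $\cG\le\epsilon$, with probability at least $3/4$, on every instance that satisfies the assumptions with these data.

\begin{theorem}[Lower bound for each utility]\label{t:floor}
Let $f$ satisfy Assumption~\ref{a:dual}. Suppose that $f''$ exists and is Lipschitz on each side of some compact interval $I\subset(\pl,\pu)$. Then, for all $T\ge1$,
\[
\MM_T\gtrsim\frac1T+\ea^2+\omega(\sqrt{\ea})^2 .
\]
\end{theorem}

The condition on $f''$ says only that any roughness of $f$ lies inside the density range. For the next result, let $[\pl,\pu]=[1/2,2]$ and $0\le\alpha<1$, and define
\[
f_\alpha(u)=\tfrac12(u-1)^2+\tfrac1{2+\alpha}(u-1)_+^{2+\alpha}\qquad(u\le2),
\]
continued beyond $2$ by its second-order Taylor polynomial. This is quadratic matching with an extra penalty on over-visitation. It has $\mu=1$, $L=3$, and $\delta^{1+\alpha}\le\omega(\delta)\le2\delta^{1+\alpha}$ for $\delta\le1$.

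\begin{theorem}[Lower bound for each spectrum]\label{t:spectral}
For $f=f_\alpha$ and all $T\ge1$, even when $\ea=0$,
\[
\MM_T\gtrsim\Big(\frac{\cE_T}{\log^2(2T)}\Big)^{1+\alpha}.
\]
\end{theorem}

Both lower bounds persist if the learner knows $\nu$, has a generative model, and may output any policy. When $\kappa_D>0$, the hard instances also satisfy all the assumptions of \citet{NA26}, with $\eb=\eta_m=0$. Combining the three theorems with $\omega(2\delta)\le4\omega(\delta)$ gives the following.

\begin{corollary}[Minimax rates]\label{c:main}
Under \eqref{e:standard}:
\begin{enumerate}
\item[(a)] if $f''$ is Lipschitz, then $\MM_T\asymp T^{-1}+\ea^2$;
\item[(b)] for every $f$ as in Theorem~\ref{t:floor}, $\lim_{T\to\infty}\MM_T\asymp\ea^2+\omega(\sqrt{\ea})^2$;
\item[(c)] for $f=f_\alpha$, $\MM_T$ equals $T^{-1}+(\ea+\cE_T)^{1+\alpha}$ up to constants and powers of $\log(2T)$. The upper bound holds for every $f$ with $\alpha$-H\"older $f''$.
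\end{enumerate}
\end{corollary}

\begin{remark}[Sample Complexity]
Let $\ea=0$ and $f=f_\alpha$. If $\kappa_j\asymp j^{-\beta}$ with $\beta>1$ and $D\ge T$, then $\cE_T\asymp T^{-\beta/(\beta+1)}$. This gives the last row of Table~\ref{tab} and the threshold $\alpha\beta=1$.

Suppose instead that only $\kappa_D\ge\kappa$ is known. Then \eqref{e:En} gives $\cE_T\lesssim1/(\kappa'T)$ with $\kappa'=\max\{\kappa,T^{-1/2}\}$. For $\kappa'\le1/8$, this is attained by four eigenvalues equal to $1/8$ and $\lfloor1/(2\kappa')\rfloor$ equal to $\kappa'$. The worst-case sample complexity over stable utilities is therefore $\widetilde\Theta(\min\{(\kappa\epsilon)^{-1},\epsilon^{-2}\})$. The exponent $2$ is unavoidable when the utility has a kink and the critic is large, and it drops to $1$ if the utility is smooth or the critic is fixed.
\end{remark}

The multilevel correction of \citet{NA26} targets the population dual minimizer. The next example shows that even an exact version of that critic does not lead to the optimal floor.

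\begin{prop}[An uncorrected actor]\label{p:plugin}
For every sufficiently small $\ea>0$, there is an entropy instance with one state and two actions that has the following property. Assumptions~\ref{a:dual}--\ref{a:app} hold with absolute constants and $\eb=0$. The policy gradient computed from the exact dual minimizer over the critic class vanishes at exactly one policy, and that policy has gap $\gtrsim\ea^{3/2}$.
\end{prop}

\begin{remark}[Scope]
We do not optimize the dependence on $d$ or $\gamma$, and we prove no lower bound in $\eb$. A logarithmic gap remains in Corollary~\ref{c:main}(c). The lower bounds concern the worst feature map with a given spectrum, so a particular architecture may be easier.
\end{remark}

\section{Proof Outline}

Steps 1--3 give the upper bound, and Steps 4--5 give the lower bounds.

\paragraph{Step 1. Actor Analysis:}
By \eqref{e:pdl}, a secant is an average of the advantage under a neighboring policy. Compatibility makes the advantage proportional to the gradient, up to a residual, so the discretization error is proportional to the gradient as well. Strong concavity then gives a contraction (Appendix~\ref{ap:actor}).

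\begin{lemma}[Secant Ascent]\label{l:actor}
The constants $h\le\varrho$, $\eta$, and $q$ can be chosen so that, for every $\theta\in\cN_0$ and every possible value of the estimator \eqref{e:secant},
\[
\cG(\theta+\eta\widehat H)\le q^4\cG(\theta)+C\big(\eb+|\widehat H-H(\theta)|^2\big).
\]
\end{lemma}

\paragraph{Step 2. Dual-Critic Analysis:}
Directions with small Gram eigenvalues barely change the critic as a function, so they can be discarded. This replaces Gram non-degeneracy by the quantity $\cE_n$ (Appendix~\ref{ap:critic}).

\begin{lemma}[Critic Bound]\label{l:critic}
For $\theta\in\cN$ and $n\ge1$, $\ \E\|\widehat p-p_\theta\|^2\le C\big(\ea+\cE_n+\log(2n)/n\big)$.
\end{lemma}

\paragraph{Step 3. Cancelling the First-Order Error:}
The bias of \eqref{e:secant} consists of a product of two critic errors and the error of linearizing $f'$. The latter is governed by $\omega$ (Appendix~\ref{ap:critic}).

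\begin{lemma}[Secant Bound]\label{l:secant}
For $\theta\in\cN_0$ and $1\le n\le T$, $\ \E|\widehat H-H(\theta)|\le C(T/n)\chi$.
\end{lemma}

Early errors are damped faster than the batches grow, so Theorem~\ref{t:upper} follows without further logarithmic loss (Appendix~\ref{ap:upper}).

\paragraph{Step 4. Reduction to Testing:}
In the hard instances, one action $a=\pm1$ sends the agent to an absorbing state with density $1+m+av$. The gradient at the uniform policy is an affine function of $\int\psi'(m)v$, where $\psi$ is a recentered copy of $f$. A near-optimal policy reveals its sign (Appendix~\ref{ap:hard}).

\paragraph{Step 5. Choosing the Perturbations:}
Very fine oscillations of amplitude $\sigma\asymp\sqrt{\ea}$ cannot be detected. Placed in both $m$ and $v$, they move the gradient by order $\sigma^2$. Placed in $m$ alone, they move it by a second difference of $f'$. For Theorem~\ref{t:spectral}, we use oscillations on $M$ blocks with $\sigma^2\asymp M/T\asymp\cE_T$. These lie in the critic class, and moment matching hides their average size (Appendix~\ref{ap:lower}).

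\appendix

\section{Actor Analysis: Proof of Lemma~\ref{l:actor}}\label{ap:actor}

Assumptions~\ref{a:dual} and~\ref{a:density} give $1/\pu\le\nu_0\le1/\pl$ and $|r_\theta|,|A_\theta|\le C$ on $\cN$. Fix $\theta\in\cN_0$ and write $A_\theta=u_\theta^\top w_\theta+e$. Both summands have mean zero under $\pi_\theta(\cdot\mid s)$ for every $s$. Since $\theta^*\in\cN_0$, we have $p_{\theta^*}\ge\pl$, and hence
\begin{equation}\label{e:split}
\|e\|^2\le\eb/\pl,\qquad |u_\theta^\top w_\theta|\le G_1|\nabla J(\theta)|/\mu_F .
\end{equation}

\paragraph{Gradient domination.}
Strong convexity of $f$, \eqref{e:pdl}, and \eqref{e:split} give
\begin{equation}\label{e:PL}
\cG(\theta)\le\langle A_\theta,p_{\theta^*}-p_\theta\rangle-\frac\mu2\|p_{\theta^*}-p_\theta\|^2\le\frac{\|A_\theta\|^2}{2\mu}\le C\big(|\nabla J(\theta)|^2+\eb\big).
\end{equation}

\paragraph{Smoothness.}
Let $|\theta'-\theta|\le\varrho$. Smoothness of $f$, \eqref{e:pdl}, and Lemma~\ref{l:occ} with $v=A_\theta$ give a constant $L_J$ such that
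\begin{equation}\label{e:smooth}
J(\theta')-J(\theta)\ge\lambda_{\theta'}(A_\theta)-\frac L2\|p_{\theta'}-p_\theta\|^2\ge\nabla J(\theta)^\top(\theta'-\theta)-\frac{L_J}2|\theta'-\theta|^2 .
\end{equation}

\paragraph{Relative error of the secant.}
Let $h\le\varrho$ and $\theta'=\theta+he_i$. By \eqref{e:pdl} and $\lambda_\theta(e)=0$,
\[
hH_i(\theta)=\lambda_{\theta'}(u_\theta^\top w_\theta)+\langle e,p_{\theta'}-p_\theta\rangle .
\]
Apply Lemma~\ref{l:occ} with $v=u_\theta^\top w_\theta$, noting that $\lambda_\theta(vu_\theta)=\mathcal I(\theta)w_\theta=\nabla J(\theta)$. By \eqref{e:split}, the first term is within $Ch^2|\nabla J(\theta)|$ of $h\,\partial_iJ(\theta)$, and the second has absolute value at most $Ch\sqrt{\eb}$. We can therefore fix a constant $h$ such that
\begin{equation}\label{e:relative}
|H(\theta)-\nabla J(\theta)|\le\tfrac12|\nabla J(\theta)|+C\sqrt{\eb}.
\end{equation}

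\paragraph{Contraction.}
Clipping and the bound $\mu\le\ell\le L$ of Lemma~\ref{l:lin} show that $|\widehat H|\le C$ always. Fix $\eta\le1/L_J$ so that $\eta|\widehat H|\le\varrho$. With $\nabla J=\nabla J(\theta)$, inequalities \eqref{e:smooth} and \eqref{e:relative} yield
\begin{align*}
J(\theta+\eta\widehat H)-J(\theta)&\ge\eta\nabla J^\top\widehat H-\frac\eta2|\widehat H|^2=\frac\eta2\big(|\nabla J|^2-|\widehat H-\nabla J|^2\big)\\
&\ge\frac\eta4|\nabla J|^2-C\big(\eb+|\widehat H-H(\theta)|^2\big).
\end{align*}
Substituting \eqref{e:PL} proves the lemma for a constant $q\in(0,1)$. \proofend

\section{Dual Critic Analysis: Proofs of Lemmas~\ref{l:critic} and~\ref{l:secant}}\label{ap:critic}

\paragraph{Proof of Lemma~\ref{l:critic}.}
Let $\tau=28\log(2n)/n$ and $|z|_\tau^2=z^\top(G+\tau I_D)z$. Let $\widehat G_1$ be the empirical Gram matrix that defines $V$, and let $\widehat G_2$ be that of the reference draws in \eqref{e:critic}. Let $\mathcal B_i$ be the event that $\widehat G_i$ satisfies the conclusion of Lemma~\ref{l:gram}. Since $\|\widehat p-p_\theta\|\le C$ always, the complement of $\mathcal B_1\cap\mathcal B_2$ contributes at most $C/n$ to the expectation.

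Condition on a first sample in $\mathcal B_1$. By monotonicity of eigenvalues, every $z\perp V$ satisfies
\[
z^\top Gz\le2z^\top(\widehat G_1+\tau I_D)z\le3(\kappa_{j+1}+\tau)|z|^2 .
\]
Let $\bar\zeta$ be the orthogonal projection onto $V$ of a minimizer in Assumption~\ref{a:app}. Then $|\bar\zeta|\le R$, and $p_\theta\ge\pl$ gives
\begin{equation}\label{e:B}
B^2:=\|r^{\bar\zeta}-r_\theta\|^2\le C(\ea+\kappa_{j+1}+\tau).
\end{equation}

The slopes of $(f^*)'=(f')^{-1}$ lie in $[1/L,1/\mu]$. In particular, $|P^\zeta-p_\theta|\le|r^\zeta-r_\theta|/\mu\le C$ for $|\zeta|\le R$. We have $\nabla\widehat{\mathcal L}(\zeta)=\widehat\lambda(g)-\widehat\nu(P^\zeta g)$. Put $z=\widehat\zeta-\bar\zeta$. Optimality gives $\nabla\widehat{\mathcal L}(\widehat\zeta)^\top z\le0$, so
\begin{equation}\label{e:basic}
\frac{\nu_0}Lz^\top\widehat G_2z\le\big(\nabla\widehat{\mathcal L}(\widehat\zeta)-\nabla\widehat{\mathcal L}(\bar\zeta)\big)^\top z\le-\nabla\widehat{\mathcal L}(\bar\zeta)^\top z .
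\end{equation}

Write $\nabla\widehat{\mathcal L}(\bar\zeta)=\nu((p_\theta-P^{\bar\zeta})g)+Z$, where $Z$ has mean zero. By Cauchy--Schwarz, the first term contributes at most $CB|z|_\tau$ to \eqref{e:basic}. Let $z_1,\dots,z_j$ be a $|\cdot|_\tau$-orthonormal basis of $V$, and let $W^2=\sum_l(Z^\top z_l)^2$. Then $|Z^\top z|\le W|z|_\tau$. Since $p_\theta$ and $P^{\bar\zeta}$ are bounded, $\E(Z^\top z_l)^2\le Cz_l^\top Gz_l/n\le C/n$, and thus $\E W^2\le Cj/n$.

On $\mathcal B_2$, \eqref{e:basic} and $|z|\le2R$ give
\[
|z|_\tau^2\le2z^\top\widehat G_2z+8\tau R^2\le C(B+W)|z|_\tau+8\tau R^2 .
\]
Hence $|z|_\tau^2\le C(B^2+W^2+\tau)$. Clipping does not increase the error, so
\[
\|\widehat p-p_\theta\|^2\le\mu^{-2}\|r^{\widehat\zeta}-r_\theta\|^2\le C(B^2+|z|_\tau^2).
\]
Taking expectations and using \eqref{e:B} and the choice of $j$ proves the lemma. \proofend

\paragraph{Proof of Lemma~\ref{l:secant}.}
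Write $p_0=p_\theta$ and $p_i=p_{\theta+he_i}$, and put $E_0=p_0-\widehat p_0$ and $E_i=p_i-\widehat p_i$. Both parameters lie in $\cN$. Since $\cE_n\le(T/n)\cE_T$, Lemma~\ref{l:critic} gives
\begin{equation}\label{e:errs}
\E\|E_0\|^2+\E\|E_i\|^2\le C(T/n)\delta_T^2 .
\end{equation}
By Lemma~\ref{l:lin},
\[
\widehat r-r_\theta=f'(p_0)-f'(\widehat p_0)=\ell(\widehat p_0)E_0+Q,\qquad |Q|\le\omega(\delta_T)\Big(1+\frac{E_0^2}{2\delta_T^2}\Big).
\]
Conditionally on the critics, the mean of $h(\widehat H_i-H_i)$ is
\[
\langle\widehat r-r_\theta,p_i-p_0\rangle-\langle\phi_i,E_0\rangle=\langle Q,p_i-p_0\rangle+\langle\ell(\widehat p_0)E_0,\,E_i-E_0\rangle .
\]
Since $|p_i-p_0|\le\pu$, its absolute value is at most
\[
C\omega(\delta_T)\big(1+\|E_0\|^2/\delta_T^2\big)+C\big(\|E_0\|^2+\|E_i\|^2\big).
\]
The conditional variance is at most $C/n$, because \eqref{e:secant} averages bounded functions. Now use \eqref{e:errs} and $n^{-1/2}\le(T/n)T^{-1/2}$, and sum over $i$. \proofend

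\section{Proof of Theorem~\ref{t:upper}}\label{ap:upper}

Iteration $k$ has expected cost at most $Cn_k$, and $\sum_kn_k\le c_1T/(1-q)$. Fix $c_1\le1$ so that the budget is $T$. By \eqref{e:En}, $\delta_T^4\le C(\ea^2+1/T)$. It therefore suffices to prove $\cG(\widehat\theta)\le C(\eb+\chi^2)$. If $\eb+\chi>c_2$, this follows from $\cG(\theta_0)\le C$. Assume from now on that $\eb+\chi\le c_2<1$.

The choice of $K$ and the bound $\chi\ge T^{-1/2}$ give $q^K\ge q\sqrt\chi$ and $c_1Tq^K\ge c_1q\chi^{-3/2}$. For small $c_2$ the last quantity is at least $2$, so $n_k\ge\frac12c_1Tq^{K-k}\ge1$.

Let $\xi_k=|\widehat H-H(\theta_k)|$ at iteration $k$ if $\theta_k\in\cN_0$, and let $\xi_k=0$ otherwise. Lemma~\ref{l:secant} gives $\E\xi_k\le Cq^{k-K}\chi$. Consequently,
\[
\E\sum_{k<K}\xi_k\le Cq^{-K}\chi\le C\sqrt\chi,\qquad \E\sum_{k<K}q^{2(K-k)}\xi_k\le C\chi .
\]
By Markov's inequality, with probability at least $3/4$ both sums are at most eight times these bounds. We work on this event.

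For small $c_2$, the additive term in Lemma~\ref{l:actor} satisfies $C(\eb+\xi_k^2)\le(1-q^4)\varrho$. Induction then gives $\cG(\theta_k)\le\cG(\theta_0)+\varrho$, that is, $\theta_k\in\cN_0$, for all $k$. Taking square roots in Lemma~\ref{l:actor} and iterating,
\[
\sqrt{\cG(\theta_K)}\le q^{2K}\sqrt{\cG(\theta_0)}+C\sum_{k<K}q^{2(K-1-k)}\big(\sqrt{\eb}+\xi_k\big)\le C\big(\chi+\sqrt{\eb}\big).
\]
This completes the proof. \proofend

\section{The Hard Instances}\label{ap:hard}

Choose a compact interval $I'\subset(\pl,\pu)$ whose interior contains $I$. Choose $t_0\in(0,1/4]$ so that $u_0(1\pm2t_0)\in[\pl,\pu]$ for all $u_0\in I'$. Put
\[
\mu'=\mu\pl,\qquad L'=L\pu,\qquad \sigma_0=\frac{\mu't_0}{16L'}\le\frac1{64},
\]
and let $\varrho<\min\{\mu't_0^2/32,\,t_0/2\}$. An instance is specified by known numbers $u_0\in I'$ and $|c_0|\le L'\sigma_0$, and by unknown functions $m,v$ on $[0,1]$ with
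\[
\textstyle\int m=\int v=0,\qquad|m|\le\sigma_0,\qquad|v|\le1/4 .
\]

\paragraph{Dynamics and policies.}
The states form two layers, $\mathcal S=\{0,1\}\times[0,1]$, and the actions are $a=\pm1$. The initial state is uniform on layer $0$. From any state in layer $0$, action $a$ leads to $(1,x)$, where $x$ has density $1+m(x)+av(x)\ge1/2$. States in layer $1$ are absorbing. With $t=\tanh\theta$, the policy is $\pi_\theta(a\mid s)=(1+at)/2$ on layer $0$ and is uniform on layer $1$. We take $\theta_0=0$.

\paragraph{Utility.}
Let $\bar\nu$ be uniform on $\mathcal X$ and let $\nu=\bar\nu/u_0$. Let $\mathbf 1_0$ indicate layer $0$, and put $c=-f'(u_0)+c_0a\mathbf 1_0$. Define $\psi$ by $\psi(0)=0$ and $\psi'(z)=f'(u_0(1+z))-f'(u_0)$. The slopes of $\psi'$ lie in $[\mu',L']$. Since $\gamma=1/2$, each layer has occupancy $1/2$. Thus $p_\theta/u_0-1$ equals $at$ on layer $0$ and $m+tv$ on layer $1$. It follows that
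\begin{equation}\label{e:hardr}
r_\theta=-\psi'(p_\theta/u_0-1)-c_0a\mathbf 1_0,
\end{equation}
and that $J(\theta)$ is a constant minus
\begin{equation}\label{e:U}
U(t)=\frac{\psi(t)+\psi(-t)}4+\frac12\int_0^1\psi(m+tv)\,dx+\frac{c_0t}2,\qquad
U'(0)=\frac12\Big(c_0+\int_0^1\psi'(m)v\,dx\Big).
\end{equation}

\begin{lemma}[Validity]\label{l:valid}
Each instance satisfies Assumptions~\ref{a:dual}--\ref{a:compat} with the constants \eqref{e:standard}, and $|t|\le t_0$ on $\cN$. If $tU'(0)\ge0$, then $\cG(\theta)\ge U'(0)^2/(2L')$.
\end{lemma}
\noindent\emph{Proof.}
The slopes of $U'$ lie in $[\mu'/2,L']$, and $|U'(0)|\le L'\sigma_0=\mu't_0/16$. Hence $U(\pm t_0/2)-U(0)\ge\mu't_0^2/32>\varrho$. By convexity, the optimum is attained and $|t|<t_0/2$ on $\cN_0$. Since $\tanh$ is $1$-Lipschitz, $|t|\le t_0$ on $\cN$. There we have $|p_\theta/u_0-1|\le2t_0$, which gives the density bounds. Also $|c|\le|f'(\pl)|+2L'\le C_0$.

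The score is $(a-t)\mathbf 1_0$, and the Fisher information on $\cN$ is $(1-t^2)/2\ge1/4$. This gives Assumption~\ref{a:score}. On layer $1$, neither the reward nor the transition depends on the action, so $A_\theta=0$. On layer $0$, the action value depends only on $a$, so $A_\theta$ is a scalar multiple of $a-t$. Thus $A_\theta=u_\theta w_\theta$ and $\eb=0$.

If $tU'(0)\ge0$, convexity gives $U(t)\ge U(0)$. Finally, $U(-U'(0)/L')\le U(0)-U'(0)^2/(2L')$. \proofend

\medskip
The gap bound extends to an arbitrary policy, with $t$ the mean of its first action. Indeed, averaging its occupancy density over states on layer $0$ and over actions on layer $1$ produces the density above, and by Jensen's inequality this cannot decrease $F$.

\paragraph{Critic.}
Map $\mathcal X$ to $[0,1]$ by
\[
\iota((0,x),+1)=\tfrac x4,\qquad\iota((0,x),-1)=\tfrac{1+x}4,\qquad\iota((1,x),a)=\tfrac{1+x}2 .
\]
This sends $\bar\nu$ to Lebesgue measure. Let $W_1,W_2,\dots$ be the Walsh--Paley functions. They are orthonormal and take values $\pm1$. When $j$ is a power of two, the first $j$ of them span the functions that are constant on dyadic intervals of length $1/j$. Take $r^0=0$ and $g_j=\sqrt{\kappa_j}\,W_j\circ\iota$. Then $|g|\le1$ and $G=\operatorname{diag}(\kappa_j)$. By Parseval's identity, if $\varphi$ is constant on dyadic intervals of length $1/j$ and $\kappa_j>0$, then
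\begin{equation}\label{e:rep}
\varphi\circ\iota=g^\top\zeta\quad\text{for some }|\zeta|\le\|\varphi\|_\infty/\sqrt{\kappa_j}.
\end{equation}
This class is a network of the form used by \citet{NA26}, with input features $g$, one unit, and the identity activation. Its linearization error is zero.

Call an instance \emph{coarse} if $m$ and $v$ are constant on each half of $[0,1]$. For $\theta\in\cN$, its pseudo-reward \eqref{e:hardr} is bounded by $L'$ and is constant on the preimage of each quarter of $[0,1]$. By \eqref{e:rep} and \eqref{e:standard}, it equals $g^\top\zeta$ for some $|\zeta|\le R/2$.

\paragraph{Reduction to testing.}
Let $N=32T$. The \emph{table} of an instance consists of $N$ independent draws from each of the densities $1+m+v$ and $1+m-v$.

\begin{lemma}[Testing]\label{l:test}
Let $\mathsf Q_+$ and $\mathsf Q_-$ be priors on instances that share $(u_0,c_0)$ and satisfy Assumption~\ref{a:app}. Suppose that $\mathsf Q_\pm(\pm U'(0)\ge\Gamma)\ge31/32$ for some $\Gamma>0$, and that the two laws of the table are within total variation distance $1/8$. Then $\MM_T\ge\Gamma^2/(2L')$.
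\end{lemma}
\noindent\emph{Proof.}
Suppose an algorithm with budget $T$ achieves a smaller gap with probability $3/4$ on every instance. Only transitions out of layer $0$ have an unknown law, even under generative access. We can therefore simulate the algorithm from the table, stopping if it asks for more than $N$ samples. By Markov's inequality this happens with probability at most $1/32$. By Lemma~\ref{l:valid}, the simulation returns $t<0$ with probability at least $3/4-2/32=11/16$ under $\mathsf Q_+$. It returns $t>0$ with probability at least $11/16$ under $\mathsf Q_-$. The distance between the two laws is then at least $3/8$, a contradiction. \proofend

\section{Lower Bounds: Proofs of Theorems~\ref{t:floor} and~\ref{t:spectral}}\label{ap:lower}

Let $\bar v=1/4$ on $[0,1/2)$ and $\bar v=-1/4$ on $[1/2,1]$. Split $[0,1/2)$ into $M$ equal blocks. For $y\in[-1,1]^M$, let $\Lambda_y$ equal $y_i$ on the first half of block $i$, $-y_i$ on its second half, and $0$ on $[1/2,1]$. Adding a multiple of $\Lambda_y$ to a density does not change the probability of any block. Moreover,
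\begin{equation}\label{e:second}
\int_0^1\psi'(\sigma\Lambda_y)\bar v\,dx=\frac1{16M}\sum_{i=1}^M\big[\psi'(\sigma y_i)+\psi'(-\sigma y_i)\big]=\frac1{16M}\sum_{i=1}^M\Delta^2_{u_0\sigma|y_i|}f'(u_0).
\end{equation}

\subsection{Proof of Theorem~\ref{t:floor}}

\paragraph{The term $1/T$.}
Take any $u_0\in I'$, and let $c_0=0$, $v=\bar v$, and $m=\pm4\sigma\bar v$ with $\sigma=\sigma_0/(2\sqrt T)$. Both instances are coarse, so the critic is exact. By \eqref{e:U},
\[
\pm U'(0)=\tfrac1{16}[\psi'(\sigma)-\psi'(-\sigma)]\ge\mu'\sigma/8 .
\]
For each table entry, the two densities differ by $2\sigma$ and are at least $1/2$. Their $\chi^2$ divergence, and hence their KL divergence, is at most $8\sigma^2$. Pinsker's inequality bounds the distance between the tables by $\sqrt{8N}\,\sigma\le1/8$. Lemma~\ref{l:test} gives $\MM_T\gtrsim1/T$.

\paragraph{Undetectable oscillations.}
For the remaining terms, assume $\ea>0$. Let $M=16N^2$, let $y$ be uniform on $\{\pm1\}^M$, and let
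\[
\sigma\le\sigma_1:=\sqrt{\ea}\,\min\Big\{\sigma_0,\sqrt{\mu'/(4L'^3)}\Big\}.
\]
Start from a coarse instance, and add $0$ or $\pm\sigma\Lambda_y$ to each of $m$ and $v$. By \eqref{e:hardr}, the pseudo-reward changes by at most $2L'\sigma$ pointwise. Thus Assumption~\ref{a:app} holds.

The stronger approximation condition of \citet{NA26} holds as well. Their Proposition~4 bounds the squared $L_2(\lambda_\theta)$ error of the dual minimizer by $\pu L/\mu$ times the best squared $L_2(\nu)$ error. Here this is at most $4L'^3\sigma^2/\mu'\le\ea$.

Now condition on the block in which each table entry falls, if any. The law of this assignment is unaffected by the perturbation. If no block receives two entries, then after averaging over $y$ the entries are independent and uniform within their blocks. Every block has probability at most $1/M$. Hence any two such perturbations of the same coarse instance have table laws within distance $\binom{2N}2/M\le1/8$.

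\paragraph{The term $\ea^2$.}
Take $c_0=0$, $\sigma=\sigma_1$, $m=\sigma\Lambda_y$, and $v=\pm\sigma\Lambda_y$. Then
\[
\pm U'(0)=\tfrac\sigma8[\psi'(\sigma)-\psi'(-\sigma)]\ge\mu'\sigma^2/4 .
\]
Lemma~\ref{l:test} gives $\MM_T\gtrsim\ea^2$.

\paragraph{The term $\omega(\sqrt{\ea})^2$.}
Let $u_0\in I'$ and $0<x\le\pl\sigma_1$. Put $\sigma=x/u_0\le\sigma_1$ and $b=\Delta_x^2f'(u_0)$, so that $|b|\le2L'\sigma$. Take $c_0=-b/32$ and $v=\bar v$, and compare $m=0$ with $m=\sigma\Lambda_y$. By \eqref{e:U} and \eqref{e:second}, $U'(0)$ equals $-b/64$ in the first case and $b/64$ in the second. Lemma~\ref{l:test} gives
\[
\MM_T\gtrsim|\Delta_x^2f'(u_0)|^2 .
\]
If instead $u\notin I'$ and $x$ is less than the distance from $I$ to $\R\setminus I'$, then $|\Delta_x^2f'(u)|\le Cx^2$. For $x\le\pl\sigma_1$, the square of this quantity is $\lesssim\ea^2\lesssim\MM_T$. Taking the supremum over all $u$ gives $\MM_T\gtrsim\omega(\sqrt{\ea}/k)^2$ for a constant integer $k$. Since $\omega(\sqrt{\ea})\le k^2\omega(\sqrt{\ea}/k)$, the theorem follows. \proofend

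\subsection{Proof of Theorem~\ref{t:spectral}}

Take $I=[3/4,3/2]$ and $u_0=1$. Let $j_*$ be the largest $j\ge1$ with $\kappa_j\ge j/T$, or $0$ if there is none. Then $j_*\le\min\{T,D\}$ and $\cE_T\le(2j_*+1)/T$. If $j_*$ is below a constant depending on $\alpha$, the claim follows from $\MM_T\gtrsim1/T$. Otherwise, choose a power of two $M$ with $j_*/16<M\le j_*/8$, and set
\[
\sigma^2=\sigma_0^2M/T\gtrsim\cE_T,\qquad k=7+2\log_2M .
\]
These choices satisfy $\sigma\le\sigma_0$, $\sigma^2\le\kappa_{8M}$, and $4\sigma^2N\le M$.

Let $\Pi_\pm$ and $d_k$ be as in Lemma~\ref{l:moment}. Under $\mathsf Q_\pm$, take $v=\bar v$ and $m=\sigma\Lambda_y$, where the $y_i$ are independent with law $\Pi_\pm$. Under both priors take
\[
c_0=-\tfrac1{32}\sigma^{1+\alpha}\big[\Pi_+(|y|^{1+\alpha})+\Pi_-(|y|^{1+\alpha})\big],
\]
which satisfies $|c_0|\le L'\sigma_0$.

\paragraph{The critic is exact.}
The pseudo-reward differs from that of the coarse instance with $m=0$ by a function $\varphi\circ\iota$. Here $|\varphi|\le L'\sigma$, and $\varphi$ is constant on dyadic intervals of length $1/(8M)$. By \eqref{e:rep}, its coefficient vector has norm at most $L'\sigma/\sqrt{\kappa_{8M}}\le L'\le R/2$. Thus Assumption~\ref{a:app} holds with $\ea=0$.

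\paragraph{The gradients are separated.}
Since $\Delta_x^2f_\alpha'(1)=x^{1+\alpha}$ for $0\le x\le1$, equations \eqref{e:U} and \eqref{e:second} give
\[
U'(0)=\frac{c_0}2+\frac{\sigma^{1+\alpha}}{32}\cdot\frac1M\sum_{i=1}^M|y_i|^{1+\alpha}.
\]
By Chebyshev's inequality, the average is within $d_k/4$ of its mean, except with probability at most $4/(Md_k^2)$. As $d_k\gtrsim(\log M)^{-(1+\alpha)}$, this probability is at most $1/32$ once $M$ exceeds a constant. On the complementary event, $\pm U'(0)\ge\Gamma:=\sigma^{1+\alpha}d_k/128$.

\paragraph{The tables are close.}
Condition again on the assignment of entries to blocks, whose law does not depend on $y$. Let block $i$ receive $n_i$ entries. For each of them, let $\varsigma_l=\pm1$ record its half of the block. Given these signs, the positions are uniform and carry no further information. Given $y_i$, the density of the signs with respect to uniform signs is
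\[
\prod_{l=1}^{n_i}(1+b_ly_i\varsigma_l),\qquad b_l=\frac\sigma{1+a_l/4}\le2\sigma,
\]
where $a_l$ is the action of entry $l$. Average over $y_i\sim\Pi_+$ and over $y_i\sim\Pi_-$, and subtract. The first $k$ moments agree, so the difference is
\[
\sum_{S\subseteq[n_i],\ |S|>k}\big[\Pi_+(y^{|S|})-\Pi_-(y^{|S|})\big]\prod_{l\in S}b_l\varsigma_l .
\]
Products of distinct sets of uniform signs are orthonormal. By Cauchy--Schwarz, the conditional total variation distance in block $i$ is at most $\big(\sum_{j>k}\binom{n_i}j(2\sigma)^{2j}\big)^{1/2}$.

The count $n_i$ is a sum of independent Bernoulli variables with total mean $N/M$, so $\E\binom{n_i}j\le(N/M)^j/j!$. The blocks are conditionally independent. Summing over them, and using Jensen's inequality and $4\sigma^2N\le M$, bounds the distance between the table laws by
\[
M\Big(\sum_{j>k}\frac1{j!}\Big)^{1/2}\le M\,2^{(1-k)/2}=\frac18 .
\]
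Lemma~\ref{l:test} now gives $\MM_T\gtrsim\Gamma^2\gtrsim(\sigma^2/k^2)^{1+\alpha}\gtrsim(\cE_T/\log^2(2T))^{1+\alpha}$. \proofend

\section{An Uncorrected Actor: Proof of Proposition~\ref{p:plugin}}

Take one state, actions $a=\pm1$, and the uniform probability measure $\nu$. Let $f(u)=u\log u$, $c=0$, and $\pi_\theta(a)=(1+at)/2$ with $t=\tanh\theta$. As in Lemma~\ref{l:valid}, $\eb=0$. For $\theta_0=0$ and small $\varrho$, we have $\cN\subset[-1,1]$, where the density, score, and Fisher bounds hold. Writing $b=\log\cosh\theta$, we have $r_\theta(a)=-1-\theta a+b$.

Fix $\sigma\in(0,1/4]$. The critics are $-1+\zeta_1a+\zeta_2$, with $\zeta$ in the disc of center $(2\sqrt\sigma,2+\sigma)$ and radius $2\sqrt{1+\sigma}$. For $|\theta|\le1$ we have $5\theta^2/12\le b\le\theta^2/2$. The squared distance from $(-\theta,b)$ to the center, minus the squared radius, is therefore
\[
\theta^2+4\sqrt\sigma\,\theta+(b-\sigma)^2-4(b-\sigma)\le-\tfrac5{12}\theta^2+4\sqrt\sigma|\theta|+5\sigma\le15\sigma .
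\]
So $(-\theta,b)$ is within $4\sigma$ of the disc, and Assumption~\ref{a:app} holds with $\ea=C\sigma^2$. The dual objective is
\[
-1+\zeta_1t+\zeta_2+e^{-\zeta_2}\cosh\zeta_1 .
\]
It is strongly convex and smooth on bounded sets, so its minimizer over the disc also has squared error at most $C\sigma^2$.

The policy gradient for the critic $\zeta$ is $\zeta_1(1-t^2)$, which vanishes exactly when $\zeta_1=0$. The disc meets the line $\zeta_1=0$ in $\{0\}\times[\sigma,4+\sigma]$, and there the objective increases with $\zeta_2$. The gradient thus vanishes exactly when the minimizer is the boundary point $(0,\sigma)$. This happens if and only if the dual gradient $(t,1-e^{-\sigma})$ at that point is a nonnegative multiple of the inward normal $(\sqrt\sigma,1)$, that is, $t=\sqrt\sigma(1-e^{-\sigma})$. By Pinsker's inequality, this policy has gap at least $t^2/2\ge\sigma^3/8\gtrsim\ea^{3/2}$. \proofend

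\section{Technical Lemmas}

The first lemma is a standard consequence of the likelihood-ratio identity.

\begin{lemma}[Occupancy Expansion]\label{l:occ}
Let $\theta\in\cN_0$ and $|\theta'-\theta|\le\varrho$. Then $\|p_{\theta'}-p_\theta\|\le C|\theta'-\theta|$. If $v$ is bounded and has mean zero under $\pi_\theta(\cdot\mid s)$ for every $s$, then
\[
\big|\lambda_{\theta'}(v)-\lambda_\theta(vu_\theta)^\top(\theta'-\theta)\big|\le C\|v\|_\infty|\theta'-\theta|^2 .
\]
\end{lemma}
\noindent\emph{Proof.}
Let $\mathsf t$ be independent of the trajectory, with $\mathbb P(\mathsf t=l)=(1-\gamma)\gamma^l$. Put $X=(s_{\mathsf t},a_{\mathsf t})$ and $S_\vartheta=\sum_{l\le\mathsf t}u_\vartheta(s_l,a_l)$. For $\vartheta$ on the segment from $\theta$ to $\theta'$, we have $|S_\vartheta|\le G_1(\mathsf t+1)$. For any bounded function $\Phi$ of the trajectory up to time $\mathsf t$,
\begin{equation}\label{e:LR}
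\nabla_\vartheta\E_\vartheta[\Phi\mid\mathsf t]=\E_\vartheta[\Phi S_\vartheta\mid\mathsf t].
\end{equation}
Thus $\nabla_\vartheta\lambda_\vartheta(v)=\E_\vartheta[v(X)S_\vartheta]$ for every bounded $v$. By Cauchy--Schwarz and $p_\vartheta\le\pu$, this has norm at most $C\|v\|$. Integrating along the segment with $v=p_{\theta'}-p_\theta$ proves the first claim.

Next, split $S_\vartheta=(S_\vartheta-S_\theta)+S_\theta$ and apply \eqref{e:LR} to $v(X)S_\theta$. This gives
\[
\big|\E_\vartheta[v(X)S_\vartheta]-\E_\theta[v(X)S_\theta]\big|\le\|v\|_\infty\,\E\big[G_2(\mathsf t+1)+G_1^2(\mathsf t+1)^2\big]\,|\vartheta-\theta| .
\]
If $v$ has conditional mean zero, then $\lambda_\theta(v)=0$, and only the last term of $S_\theta$ contributes to $\E_\theta[v(X)S_\theta]$. That expectation is then $\lambda_\theta(vu_\theta)$. Integrating along the segment proves the second claim. \proofend

\medskip
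The second lemma uses the classical Steklov average.

\begin{lemma}[Linearization]\label{l:lin}
Let $\delta>0$ and $\ell=\delta^{-2}\Delta_\delta^2f$. Then $\mu\le\ell\le L$, and for all $u,v\in\R$,
\[
|f'(v)-f'(u)-\ell(u)(v-u)|\le\omega(\delta)\Big(1+\frac{(v-u)^2}{2\delta^2}\Big).
\]
\end{lemma}
\noindent\emph{Proof.}
Let $k(x)=(\delta-|x|)_+/\delta^2$, which is an even probability density, and let $\varphi=f'*k$. Then $\varphi(u)-f'(u)=\int_0^\delta\Delta_x^2f'(u)k(x)\,dx$, so $|\varphi-f'|\le\omega(\delta)/2$. Also $\varphi'=\ell$, which lies in $[\mu,L]$ because the slopes of $f'$ do. Finally, $|\varphi''|=\delta^{-2}|\Delta_\delta^2f'|\le\omega(\delta)/\delta^2$. Apply Taylor's theorem to $\varphi$. \proofend

\medskip
The third lemma is a familiar tool in kernel regression \citep{rudi}.

\begin{lemma}[Gram Concentration]\label{l:gram}
Let $\widehat G$ be the empirical Gram matrix of $n$ draws from $\bar\nu$, and let $\tau=28\log(2n)/n$. With probability at least $1-2/n$,
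\[
\tfrac12(G+\tau I_D)\preceq\widehat G+\tau I_D\preceq\tfrac32(G+\tau I_D).
\]
\end{lemma}
\noindent\emph{Proof.}
We use the intrinsic matrix Bernstein inequality \citep[Theorem~7.3.1]{tropp}. If $S_l$ are independent, centered, symmetric matrices with $\|S_l\|_{\rm op}\le b$ and $\sum_l\E S_l^2\preceq\Sigma$, then for $x\ge\|\Sigma\|_{\rm op}^{1/2}+b/3$,
\[
\mathbb P\Big(\Big\|\sum_lS_l\Big\|_{\rm op}\ge x\Big)\le\frac{8\operatorname{tr}\Sigma}{\|\Sigma\|_{\rm op}}\exp\Big(-\frac{x^2/2}{\|\Sigma\|_{\rm op}+bx/3}\Big).
\]
Let $Y_l$ be the draws, let $G_\tau=G+\tau I_D$, and let $S_l=n^{-1}G_\tau^{-1/2}(g(Y_l)g(Y_l)^\top-G)G_\tau^{-1/2}$. We may take $b=1/(n\tau)\le1/19$, and $\sum_l\E S_l^2\preceq b\,GG_\tau^{-1}$. Obtain $\Sigma$ by raising the top eigenvalue of this last matrix to $b$. Then $\|\Sigma\|_{\rm op}=b$ and $\operatorname{tr}\Sigma/b\le1+1/\tau\le1+n$. With $x=1/2$, the probability is at most $8(1+n)(2n)^{-3}\le2/n$. \proofend

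\medskip
The last lemma is the moment-matching device of \citet{lepski}; see also \citet{cai,han}.

\begin{lemma}[Moment Matching]\label{l:moment}
For $0\le\alpha<1$ there is $c_\alpha>0$ with the following property. For every $k\ge1$, there are probability measures $\Pi_\pm$ on $[-1,1]$ whose moments agree up to order $k$ and for which
\[
d_k:=\Pi_+(|y|^{1+\alpha})-\Pi_-(|y|^{1+\alpha})\ge c_\alpha k^{-(1+\alpha)} .
\]
\end{lemma}
\noindent\emph{Proof.}
Let $E_k>0$ be the uniform distance on $[-1,1]$ from $|y|^{1+\alpha}$ to the polynomials of degree at most $k$. Since $1+\alpha$ is not an even integer, $k^{1+\alpha}E_k$ has a positive limit \citep{bernstein}. By the Hahn--Banach and Riesz theorems, there is a signed measure of total variation $2$ that annihilates these polynomials and integrates $|y|^{1+\alpha}$ to $2E_k$. It annihilates constants, so its positive and negative parts are probability measures. Take them as $\Pi_\pm$. \proofend

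\end{document}
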